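# On the Bias of Adversarial Training: Optimal Regularization Geometry with Unlimited Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With Gaussian inputs and a linear teacher, ordinary training finds the best linear classifier once data is abundant, and regularization has nothing left to do. We ask which regularization norm is best for *adversarial* training in this regime. For anisotropic attacks, we show that adversarial training with any convex loss defends too little, even with infinitely many samples. Below an explicit attack strength, a non-vanishing penalty in the dual norm of the attack removes this bias exactly. We characterize all smooth norms that do so for every teacher, and find the dual norm on the boundary of this class. Above the threshold, for $\ell_p$ attacks with $1<p<\infty$ and for Mahalanobis attacks, the dual norm is strictly beaten by norms that are still further from Euclidean. Finally, in the proportional limit with $\ell_\infty$ attacks, we prove that the best $\ell_r$ order approaches the set $\{1,2\}$ as the sample ratio grows. The smooth passage between these two orders, observed with scarce data, therefore does not persist.

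## 1 Introduction

Adversarial training, or robust empirical risk minimization (RERM), fits a model to worst-case perturbations of its training data (Goodfellow et al., 2015; Madry et al., 2018). Its outcome depends on how the weights are regularized. Vilucchio et al. (2024) made this dependence precise for linear classifiers on Gaussian data. They found that the dual norm of the attack is a good penalty when data is scarce. Solving their asymptotic equations numerically, they also found that the best $\ell_r$ penalty against an $\ell_p$ attack moves smoothly from $r=2$ towards the dual exponent $p^\star$ as the attack grows.

Their explanation rests on Rademacher complexity bounds, which vanish as the sample grows. This leaves a question: **which regularization geometry is best when there is no overfitting left to control?**

One might expect the answer to be that none is needed. This is so for ordinary training (Li and Duan, 1989), for Euclidean attacks on isotropic data (Taheri et al., 2020; Tanner et al., 2024), and for balanced Gaussian mixtures (Dobriban et al., 2020). We show that it is false in the teacher-student model of Vilucchio et al.

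Our **main contributions** are as follows.

1. For an arbitrary attack norm, we locate the optimal linear classifier on a shrinkage path, up to an explicit attack strength $\varepsilon_{\rm mode}$. Population adversarial training lies on the same path, and stops too early for *every* convex loss. For small attacks and noiseless labels, it collects a vanishing fraction of the available improvement.
2. We give a criterion, independent of the loss, for a regularization norm to remove this bias. The dual norm meets it for all $\varepsilon<\varepsilon_{\rm mode}$, and we determine every smooth norm that shares this property.
3. Above $\varepsilon_{\rm mode}$, we show that orders *beyond* $p^\star$ beat all orders between $2$ and $p^\star$. For Mahalanobis attacks, it pays to subtract a ridge term from the dual norm.
4. In the proportional limit with $\ell_\infty$ attacks, we show that each order $r\notin\{1,2\}$ is strictly worse than $r=1$ at all large sample ratios, however the penalty is tuned.

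The bias has a simple source. The gradient of the robust error only involves points on the robust decision boundary. The gradient of a convex loss averages over margins, and at a minimizer the mean of these margins is that boundary. The value of aligning with the teacher is a strictly convex function of the margin. By Jensen's inequality, training overvalues alignment and undervalues robustness.

### Further related work

**Exact asymptotics.** Sharp formulas for adversarial training of linear classifiers appear in Taheri et al. (2020), Javanmard and Soltanolkotabi (2022), Tanner et al. (2024) and Vilucchio et al. (2024). Taheri et al. observe numerically, for Gaussian mixtures, that the best training radius typically exceeds the test radius and decreases with more data. Closest to our question, Tanner et al. show that different defence matrices lead to different errors at large sample ratio. We determine the optimal error in that limit and the penalties that reach it. The learning-theoretic case for the dual norm is due to Yin et al. (2019) and Awasthi et al. (2020).

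**Consistency of surrogate losses.** Convex losses are known to fail calibration or consistency for robust classification in the worst case over distributions (Bao et al., 2020; Awasthi et al., 2021; Frank and Niles-Weed, 2023). Frank (2024) gives a distribution-dependent criterion for unrestricted classifiers. For linear classifiers, we show that the failure is generic in the standard Gaussian model, has a fixed sign, and can be repaired without giving up convexity.

**Optimal robust predictors.** Shrinkage by the proximal map of the dual norm describes the optimal classifier for Gaussian mixtures (Bhagoji et al., 2019; Dan et al., 2020; Dobriban et al., 2020), and related paths occur in robust regression (Dohmatob and Scetbon, 2023). We borrow this description. In mixtures the margin is Gaussian and the right amount of shrinkage is simply $\varepsilon$. Here the margin is skewed, which produces the effects above.

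## 2 Setting Specification

Inputs are $x\sim\mathcal N(0,I_d)$, and labels follow the probit model
$$y=\operatorname{sign}\big(\langle w_\star,x\rangle/\sqrt d+\tau\xi\big),\qquad \xi\sim\mathcal N(0,1),\quad \tau\ge0 .$$
We write $|\cdot|$ for the Euclidean norm, and set
$$z=yx,\qquad \beta=\frac{w_\star}{\sqrt{|w_\star|^2+\tau^2d}},\qquad \kappa=\sqrt{2/\pi}.$$
The attacker adds any $\delta$ with $\|\delta\|\le\varepsilon$, where $\varepsilon>0$ and $\|\cdot\|$ is a norm with dual $\|\cdot\|_\star$. The robust error of $x\mapsto\operatorname{sign}\langle w,x\rangle$ and its optimum are
$$E_{\rm rob}(w)=\mathbb P\big(\langle w,z\rangle\le\varepsilon\|w\|_\star\big),\qquad E_{\rm opt}=\min_{w\ne0}E_{\rm rob}(w).$$
Optimality always refers to this class of linear classifiers.

Since the attack norm is arbitrary, inputs with covariance $\Sigma_x\succ0$ are covered by whitening. The Euclidean penalty then corresponds to $w^\top\Sigma_xw$.

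**Assumption 2.1 (Anisotropy).** $\|\beta\|\,\|\beta\|_\star>|\beta|^2$. Equivalently, no multiple of $\beta$ is a subgradient of $\|\cdot\|_\star$ at $\beta$.

For $\ell_p$ attacks with $p\neq2$, this says that the non-zero entries of $w_\star$ do not all have the same magnitude. For Mahalanobis attacks $\|\delta\|^2=\delta^\top\Sigma_\delta\delta$, it says that $w_\star$ is not an eigenvector of $\Sigma_\delta\Sigma_x$.

**Assumption 2.2 (Loss).** The loss $g:\mathbb R\to[0,\infty)$ is convex, non-increasing, of at most exponential growth, and differentiable at $0$ with $g'(0)<0$.

This includes the logistic, hinge and exponential losses. Both assumptions are in force throughout.

### 2.1 Regularized Adversarial Training with Unlimited Data

Given a norm $R$ and $k\ge1$, RERM minimizes
$$\frac1n\sum_{i=1}^n g\big(\langle w,z_i\rangle-\varepsilon\|w\|_\star\big)+\lambda R(w)^k. \tag{1}$$
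With unlimited data, the first term becomes $\mathcal L(w)=\mathbb E\,g(\langle w,z\rangle-\varepsilon\|w\|_\star)$.

An *$R$-solution* is a non-zero minimizer of $\mathcal L+\lambda R^k$ for some $\lambda\ge0$. By the first-order conditions, the set of $R$-solutions does not depend on $k$. For fixed $\lambda$ and $k$, all of them have the same direction (Lemma A.2). The optimally tuned error is
$$\mathcal E(R)=\inf\{E_{\rm rob}(w): w\text{ is an }R\text{-solution}\}.$$
We call $R$ *exact* if some $R$-solution has error $E_{\rm opt}$. A norm is *smooth* if it is differentiable away from the origin.

## 3 The Bias of Robust ERM

### 3.1 The optimal linear classifier

A unit vector $w$ has two summary statistics,
$$\rho=\langle\beta,w\rangle,\qquad \eta=\varepsilon\|w\|_\star ,$$
and we write $\sigma=\sqrt{1-\rho^2}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h=\phi/\Phi$. For $|\rho|<1$, define
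$$\psi_\rho(u)=2\phi(u)\Phi(\rho u/\sigma),\qquad H_\rho(u)=h(\rho u/\sigma)/\sigma .$$
The margin $U=\langle w,z\rangle$ has the skew-normal density $\psi_\rho$ (Azzalini, 1985). Hence $E_{\rm rob}(w)=F(\rho,\eta):=\mathbb P(U\le\eta)$, and differentiation gives
$$dF=\psi_\rho(\eta)\,\big(d\eta-H_\rho(\eta)\,d\rho\big). \tag{2}$$
Thus $H_\rho(\eta)$ is the rate at which alignment can be traded against dual norm.

The *shrinkage path* consists of the unit vectors
$$w_\theta\ \propto\ \operatorname*{arg\,min}_x\Big\{\tfrac12|x-\beta|^2+\theta\|x\|_\star\Big\},\qquad 0<\theta<\|\beta\|,$$
with statistics $(\rho_\theta,\eta_\theta)$. For $\ell_\infty$ attacks, this is soft thresholding of the teacher. The path starts at $\beta/|\beta|$. It ends at the unit vector $w_\dagger$ closest to $\beta$ among the maximizers of $\langle\beta,w\rangle/\|w\|_\star$.

The margin $U_\dagger$ of $w_\dagger$ defines two attack strengths:
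$$\varepsilon_{\rm mode}=\frac{\operatorname{mode}(U_\dagger)}{\|w_\dagger\|_\star},\qquad \varepsilon_{\rm mean}=\frac{\mathbb E\,U_\dagger}{\|w_\dagger\|_\star}=\kappa\|\beta\| .$$
They satisfy $0<\varepsilon_{\rm mode}<\varepsilon_{\rm mean}$. For $\varepsilon\ge\varepsilon_{\rm mean}$, population adversarial training returns $w=0$.

**Theorem 3.1 (Optimal classifier).** Consider the scalar equation
$$\theta\,H_{\rho_\theta}(\eta_\theta)=\varepsilon. \tag{3}$$

1. If $\varepsilon<\varepsilon_{\rm mode}$, it has exactly one solution $\theta_{\rm opt}$, and $w_{\rm opt}=w_{\theta_{\rm opt}}$ is the unique unit minimizer of $E_{\rm rob}$. Along the path, the error is non-increasing before $\theta_{\rm opt}$ and non-decreasing after it.
2. If $\varepsilon\ge\varepsilon_{\rm mode}$, it has no solution. Moreover, $E_{\rm rob}(w)\ge E_{\rm rob}(w_\dagger)$ for every unit $w$ with $\langle\beta,w\rangle\ge\langle\beta,w_\dagger\rangle$.

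### 3.2 Where adversarial training stops

The path can pause at a corner of the dual norm, so strict inequalities need a mild condition. We call the problem *regular* in either of two cases:

- $\|\cdot\|_\star$ is smooth;
- the attack is $\ell_\infty$, $\varepsilon<\varepsilon_{\rm mode}$, and $w_{\rm opt}$ has two non-zero entries of different magnitudes.

**Theorem 3.2 (Adversarial training under-defends).** Let $\varepsilon<\varepsilon_{\rm mean}$. The minimizers of $\mathcal L$ are positive multiples of a point $w_{\theta_g}$ of the path at which
$$\theta_g\,H_{\rho_{\theta_g}}(\eta_{\theta_g})<\varepsilon .$$
In particular, $\theta_g<\theta_{\rm opt}$ if $\varepsilon<\varepsilon_{\rm mode}$. In every regular problem, $E_{\rm rob}(w_{\theta_g})>E_{\rm opt}$.

**Corollary 1 (Training radius).** In a regular problem with $\varepsilon<\varepsilon_{\rm mode}$, unregularized training at some radius $\varepsilon'>\varepsilon$ is optimal against attacks of radius $\varepsilon$. No radius $\varepsilon'\in(0,\varepsilon]$ is.

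The bias can cancel almost the whole benefit of adversarial training. The natural baseline is the teacher direction, which ordinary training recovers.

**Proposition 1 (Size of the bias).** Let $\tau=0$. There are $c,C,\varepsilon_0>0$, depending on $\beta$ and the attack norm but not on $g$, such that for $\varepsilon<\varepsilon_0$,
$$E_{\rm rob}(\beta)-E_{\rm rob}(w_{\theta_g})\le C\varepsilon^3,\qquad E_{\rm rob}(\beta)-E_{\rm opt}\ge \frac{c\,\varepsilon^2}{\sqrt{\log(1/\varepsilon)}} .$$

The proofs for this section are in Appendix A.

## 4 Which Norms Remove the Bias?

### 4.1 Results for general norms

Suppose that $R$ and $\|\cdot\|_\star$ are smooth. Let $w$ be a unit vector that is not parallel to $\nabla\|w\|_\star$. We say that $R$ has *dual weight* $\omega$ at $w$ if
$$\nabla\log R(w)=\omega\,\nabla\log\|w\|_\star+(1-\omega)\,\nabla\log|w| .$$
The Euclidean norm has weight $0$ and the dual norm has weight $1$. A general norm need not have a weight.

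For $\varepsilon<\varepsilon_{\rm mode}$, define the critical weight from the statistics $(\rho,\eta)$ of $w_{\rm opt}$:
$$\omega_c=\Big(\frac{\kappa\,\theta_{\rm opt}}{\varepsilon}-1\Big)\frac{\eta}{\kappa\rho-\eta}.$$
It does not depend on the loss.

**Theorem 4.1 (Exactness criterion).** Let $\varepsilon<\varepsilon_{\rm mode}$. Then $\omega_c<1$, and the dual norm is exact, whatever the attack norm. If $R$ and $\|\cdot\|_\star$ are smooth, then:

1. $R$ is exact if it has a dual weight $\omega>\omega_c$ at $w_{\rm opt}$.
2. If $R$ is exact, it has a dual weight at $w_{\rm opt}$. When $\omega_c\ge0$, this weight exceeds $\omega_c$.

A norm has to be chosen without knowing the teacher. The next result identifies the choices that always work.

**Theorem 4.2 (Universally exact norms).** Let $R$ and $\|\cdot\|_\star$ be smooth, and fix the noise level, that is, the length $|\beta|\in(0,1]$. The following are equivalent.

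1. $R$ is exact for every $\beta$ of that length satisfying Assumption 2.1, and every $\varepsilon<\varepsilon_{\rm mode}$.
2. $R$ has dual weight at least $1$ at every unit $w$ not parallel to $\nabla\|w\|_\star$.

**Remark 1.** In this sense the dual norm is the closest to Euclidean of all norms that always work. The norm $(\|w\|_\star^2+\nu|w|^2)^{1/2}$ has weight below $1$, so it fails on some instance for each fixed $\nu>0$.

### 4.2 Results for $\ell_p$ and Mahalanobis norms

**Theorem 4.3 (Below the threshold).** Consider a regular problem with $\varepsilon<\varepsilon_{\rm mode}$.

1. The $\ell_2$ norm is exact if $\theta_{\rm opt}<\varepsilon/\kappa$, and $\mathcal E(\ell_2)>E_{\rm opt}$ if $\theta_{\rm opt}>\varepsilon/\kappa$. The first condition holds for all small $\varepsilon$, and the second for all $\varepsilon$ close to $\varepsilon_{\rm mode}$.
2. Let the attack be $\ell_p$ with $1<p\le\infty$, and let $w_{\rm opt}$ have at least three distinct non-zero magnitudes. Then $\mathcal E(\ell_r)>E_{\rm opt}$ for every $r\in[1,\infty)\setminus\{2,p^\star\}$.

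For $p<\infty$, the vectors $w_{\rm opt}$ and $w_\star$ have the same number of distinct non-zero magnitudes.

**Theorem 4.4 (Above the threshold).** Let $\varepsilon_{\rm mode}<\varepsilon<\varepsilon_{\rm mean}$.

1. Let the attack be $\ell_p$ with $p\in(1,\infty)\setminus\{2\}$. For every $r\neq p^\star$ sufficiently close to $p^\star$ on the side away from $2$,
$$\mathcal E(\ell_r)<\mathcal E(\ell_{p^\star})=E_{\rm rob}(w_\dagger)\le\mathcal E(\ell_{r'})\qquad\text{for all }r'\text{ between }2\text{ and }p^\star .$$
2. Let the attack be Mahalanobis, and let $R_\nu(w)^2=w^\top(\Sigma_\delta^{-1}-\nu\Sigma_x)w$. For all small $\nu>0$,
$$\mathcal E(R_\nu)<E_{\rm rob}(w_\dagger)\le\mathcal E(R_{\nu'})\qquad\text{for all }\nu'\le0 .$$
The matrices need not commute.

**Remark 2.** This phase begins while the classifiers still beat chance, since $E_{\rm rob}(w_\dagger)<1/2$ at $\varepsilon=\varepsilon_{\rm mode}$.

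For $p\in(1,\infty)\setminus\{2\}$ and a teacher with at least three distinct non-zero magnitudes, we obtain the following picture for every loss.

| Attack strength | Best regularization orders $r\in[1,\infty)$ |
|---|---|
| small $\varepsilon$ | $r=2$ and $r=p^\star$, and no other |
| just below $\varepsilon_{\rm mode}$ | $r=p^\star$ only |
| $\varepsilon_{\rm mode}<\varepsilon<\varepsilon_{\rm mean}$ | some $r$ beyond $p^\star$ beats all orders from $2$ to $p^\star$ |

The proofs for this section are in Appendix B.

## 5 Consequences in the Proportional Limit

We now turn to the setting in which Vilucchio et al. (2024) observed the smooth transition at $\alpha=1$. The teacher is $w_\star\sim\mathcal N(0,I_d)$, the loss is logistic, the attack satisfies $\|\delta\|_\infty\le\varepsilon/\sqrt d$, and $n,d\to\infty$ with $n/d\to\alpha$. Let $\hat{\mathcal E}_r$ be the infimum of $E_{\rm rob}$ over all $\lambda\ge0$ and all non-zero minimizers of (1) with penalty $\lambda\|w\|_r^r$.

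The limiting path is explicit. With $\beta_\infty\sim\mathcal N(0,1/(1+\tau^2))$ and $S_\theta=\operatorname{sign}(\beta_\infty)(|\beta_\infty|-\theta)_+$, put
$$\rho_\theta=\frac{\mathbb E[\beta_\infty S_\theta]}{\sqrt{\mathbb E S_\theta^2}},\qquad \eta_\theta=\frac{\varepsilon\,\mathbb E|S_\theta|}{\sqrt{\mathbb ES_\theta^2}} .$$

**Theorem 5.1 (The transition does not stay smooth).** Fix $\varepsilon>0$ and $\tau\ge0$. With these statistics, (3) has a unique solution $\theta_\infty$. Let $E_\infty=F(\rho_{\theta_\infty},\eta_{\theta_\infty})$. Then $E_{\rm opt}\to E_\infty$ in probability.

For every $\gamma>0$ there are $C,\Delta,\alpha_0>0$ such that, for each $\alpha\ge\alpha_0$, the following hold with probability tending to one.

1. $\hat{\mathcal E}_1\le E_\infty+C\alpha^{-1/4}$. The same holds for $\hat{\mathcal E}_2$ if $\theta_\infty<\varepsilon/\kappa$, which is the case for all small $\varepsilon$.
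2. $\hat{\mathcal E}_r\ge E_\infty+\Delta$ for all $r\in[1,\infty)$ at distance at least $\gamma$ from $\{1,2\}$. The same holds for all $r\ge1+\gamma$ if $\theta_\infty>\varepsilon/\kappa$, which is the case for all large $\varepsilon$.

**Remark 3.** At $\alpha=1$, Vilucchio et al. find a range of $\varepsilon$ in which the best order lies strictly between $1$ and $2$. For small $\varepsilon$ and large $\alpha$ the shape is reversed: each intermediate order is worse than *both* endpoints. Part 2 includes $\lambda=0$, so the bias of Theorem 3.2 also survives in high dimension.

The proof is in Appendix C.

## 6 Conclusion

Regularization in adversarial training has a second role besides controlling overfitting: it corrects a bias of convex losses that no amount of data removes. This role gives the dual norm an exact justification up to $\varepsilon_{\rm mode}$, and shows how to improve on it afterwards.

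Our proofs use Gaussian inputs and the probit link. We have not identified the best norm above $\varepsilon_{\rm mode}$, and the constants $\Delta$ and $\alpha_0$ come from a compactness argument. It would be interesting to locate the sample ratio at which intermediate orders stop being optimal.

# Appendix

## A The Population Problem

### A.1 Preliminaries

The function $h$ satisfies $h(t)+t>0$ and $h'=-h\,(h+t)$. Hence $h''=h\,[(h+t)(2h+t)-1]$. Sampford (1953) proved that
$$(h(t)+t)(2h(t)+t)>1\qquad\text{for all }t\in\mathbb R. \tag{4}$$
So for $0<\rho<1$, the function $H_\rho$ is strictly decreasing and strictly convex.

**Lemma A.1.** Let $w$ be a unit vector with $0<\rho<1$. Then
$$\mathbb E[z\mid U]=Uw+H_\rho(U)(\beta-\rho w),\qquad \mathbb EU=\kappa\rho,\qquad \mathbb EH_\rho(U)=\kappa .$$
The mode of $U$ is the unique zero of the decreasing function $\rho H_\rho(u)-u$, and it lies in $(0,\kappa\rho)$.

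*Proof.* The vector $z$ has the law of $x$ conditioned on $S>0$, where $S=\langle\beta,x\rangle+\sqrt{1-|\beta|^2}\,\xi$. Write $S=\rho\langle w,x\rangle+\sigma T$. Then $T$ is standard normal and independent of $\langle w,x\rangle$, with $\mathbb E[xT]=(\beta-\rho w)/\sigma$. Since $\mathbb E[T\mid T>-t]=h(t)$, we obtain the density $\psi_\rho$ and the conditional mean. Also $\mathbb Ez=\kappa\beta$.

Next,
$$\psi_\rho(u)H_\rho(u)=\frac{e^{-u^2/2\sigma^2}}{\pi\sigma}. \tag{5}$$
This integrates to $\kappa$. Its $u$-derivative is $-\partial_\rho\psi_\rho$, which proves (2).

Finally, $(\log\psi_\rho)'(u)=\rho H_\rho(u)-u$. This is positive at $0$. It is negative at $\kappa\rho$, because Jensen's inequality gives $H_\rho(\kappa\rho)<\kappa$. ∎

The function $F$ is continuous on $[-1,1]\times[0,\infty)$, with $F(1,\eta)=2\Phi(\eta)-1$. It is at least $1/2$ when $\rho\le0$.

**Lemma A.2.** The function $\mathcal L$ is convex and coercive. The direction of every $R$-solution satisfies $\kappa\rho>\eta$. Zero minimizes $\mathcal L$ if and only if $\varepsilon\ge\varepsilon_{\rm mean}$. Two non-zero minimizers of $\mathcal L+\lambda R^k$ are positive multiples of each other.

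*Proof.* Convexity is immediate. For unit $w$ we have $\mathcal L(sw)\ge s|g'(0)|\,\mathbb E(\eta-U)_+$. The expectation is continuous and positive on the sphere, so $\mathcal L$ is coercive.

A solution $sw$ satisfies $g(s(\kappa\rho-\eta))\le\mathcal L(sw)\le g(0)$, so $\kappa\rho\geq\eta>0$. The first inequality is then strict, since $g$ is not affine on $[0,\infty)$. This gives $\kappa\rho>\eta$, which requires $\varepsilon<\kappa\|\beta\|$. Conversely, if $\varepsilon<\kappa\|\beta\|$, then $w_\dagger$ is a descent direction at $0$.

Suppose that $w,w'$ are linearly independent minimizers. Then $g$ is almost surely affine between $\langle w,z\rangle-\varepsilon\|w\|_\star$ and $\langle w',z\rangle-\varepsilon\|w'\|_\star$. The support of this pair contains a half-plane, so the two values enclose any given bounded interval with positive probability. Thus $g$ is affine, which is impossible. Opposite directions are excluded by $\rho>0$. ∎

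### A.2 First-order conditions

Fix a unit $w$ with $0<\rho<1$, and a scale $s\ge0$. Let $\mathbb E_s$ denote expectation after reweighting by $f_s(U)=-g'(s(U-\eta))$ and normalizing. Put
$$A_s=\mathbb E_sH_\rho(U),\qquad M_s=\mathbb E_sU,\qquad B_s=A_s\rho-M_s .$$
These are continuous in $(s,\rho,\eta)$ by dominated convergence, with $A_0=\kappa$ and $M_0=\kappa\rho$.

For $s>0$, the weight $f_s$ is non-increasing and non-constant. Chebyshev's association inequality therefore gives
$$A_s>\kappa,\qquad M_s<\kappa\rho,\qquad B_s>0. \tag{6}$$
The reweighted law has a density, so Jensen's inequality is strict:
$$A_s>H_\rho(M_s)\qquad\text{for all }s\ge0. \tag{7}$$

By Lemma A.1, $\mathbb E_sz=A_s\beta-B_sw$. The chain rule then gives, for $s>0$,
$$\partial\mathcal L(sw)=\mathbb E[f_s]\,\big(\varepsilon\,\partial\|w\|_\star-A_s\beta+B_sw\big).$$
Hence $sw$ is an $R$-solution if and only if
$$A_s\beta=B_sw+\varepsilon v+\mu v_R\quad\text{for some }v\in\partial\|w\|_\star,\ v_R\in\partial R(w),\ \mu\ge0. \tag{8}$$
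Here $\mu=0$ corresponds to $\lambda=0$. Taking the inner product with $w$ gives
$$\mu R(w)=M_s-\eta. \tag{9}$$
If $\rho=1$, then $\mathbb E[z\mid U]=Uw$. In that case (8) and (9) hold with $A_s:=\kappa$ and $B_s=\kappa-M_s>0$.

### A.3 Geometry of the path

Use the parameter $a=\varepsilon/\theta>a_\dagger:=\varepsilon/\|\beta\|$. A unit vector $w$ equals $w_\theta$ if and only if
$$a\beta=bw+\varepsilon v\quad\text{for some }b>0,\ v\in\partial\|w\|_\star . \tag{10}$$
In this case $b=a\rho-\eta$. By Assumption 2.1, $w$ is not parallel to $\beta$. So $0<\rho<1$, and $v$ is not parallel to $w$.

For any unit $w'$ with statistics $(\rho',\eta')$, equation (10) yields
$$a\rho'-\eta'\le b\,\langle w,w'\rangle . \tag{11}$$
Thus $w$ is the unique minimizer of the dual norm among unit vectors with the same $\rho$. Also $b(a)=\max_{w'}(a\rho'-\eta')$ is convex, with derivative $\rho$.

The vector $bw$ is the image of $a\beta$ under the proximal map of $\varepsilon\|\cdot\|_\star$. This map is non-expansive, so $b\rho$ is $1$-Lipschitz in $a$. Therefore $\rho$ and $\eta$ are locally Lipschitz in $a$, and almost everywhere
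$$\dot\eta=a\dot\rho,\qquad 0\le b\dot\rho\le\sigma^2 . \tag{12}$$

As $a\downarrow a_\dagger$ we have $b\to0$. So limit points of the path lie in the convex cone $\mathcal K=\{w:\langle\beta,w\rangle\ge\|\beta\|\,\|w\|_\star\}$, on whose unit vectors $\eta=a_\dagger\rho$. Among these unit vectors, $w_\dagger$ is the unique maximizer of $\rho$. Every unit vector satisfies $\eta\ge a_\dagger\rho$, so
$$(a-a_\dagger)\rho_\dagger\le b\le(a-a_\dagger)\rho .$$
Hence $\rho\ge\rho_\dagger$ on the path, and the path converges to $w_\dagger$.

In a regular problem, $w_{\rm opt}$ is visited at only one value of $\theta$. Indeed, (10) reads $\beta=(b/a)w+\theta v$. For a smooth dual norm, this determines $\theta$ from $w$ at every point of the path. For the $\ell_1$ norm, it gives $|\beta_j|=(b/a)|w_j|+\theta$ on the support, and two distinct magnitudes determine $\theta$.

### A.4 Proof of Theorem 3.1

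Consider the following continuous curve of triples $(a,\rho,\eta)$. It starts with the segment
$$a=a_\dagger,\qquad \eta=a_\dagger\rho,\qquad 0\le\rho\le\rho_\dagger ,$$
parametrized by $\rho$. It continues with the path, parametrized by $a$, and we add the limit point $\rho=|\beta|$. By Section A.3, the statistics of every unit vector with $\rho\ge0$ lie on or above this curve.

On both pieces, $\dot\eta=a\dot\rho$ and $b=a\rho-\eta\ge0$. By (2),
$$\dot F=\psi_\rho(\eta)\,\big(a-H_\rho(\eta)\big)\,\dot\rho. \tag{13}$$
We claim that $D=\log\big(a/H_\rho(\eta)\big)$, once non-negative, is strictly positive from then on.

Write $t=\rho\eta/\sigma$ and $h=h(t)$. Then $\dot t=\dot\rho\,(a\rho/\sigma+\eta/\sigma^3)$. Using $\rho=(b+\eta)/a$,
$$\dot D=\frac{\dot a}{a}-\frac{\rho\dot\rho}{\sigma^2}+(h+t)\dot t=\frac1a\Big(\dot a-\frac{b\dot\rho}{\sigma^2}\Big)+\frac{\dot\rho}{a\sigma^2}\Big[a(h+t)\Big(a\rho\sigma+\frac\eta\sigma\Big)-\eta\Big].$$
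Applying $a\rho\ge\eta$ twice,
$$a\Big(a\rho\sigma+\frac\eta\sigma\Big)\ge\eta\Big(a\sigma+\frac a\sigma\Big)=\eta\Big(2a\sigma+\frac{a\rho^2}\sigma\Big)\ge\eta\,(2a\sigma+t).$$
Therefore, with $\Gamma=(h+t)(2a\sigma+t)-1$,
$$\dot D\ge\frac1a\Big(\dot a-\frac{b\dot\rho}{\sigma^2}\Big)+\frac{\eta\dot\rho}{a\sigma^2}\,\Gamma .$$

On the segment, the first term vanishes and $\dot\rho=1$. On the path, the first term is non-negative by (12), and it is positive if $\dot\rho=0$. Thus $\dot D>0$ almost everywhere on the open set $\{\Gamma>0\}$. This set contains $\{D\ge0\}=\{a\sigma\ge h\}$, by (4). The claim follows.

For large $a$ we have $D>0$. Indeed, $\eta$ has a positive limit, so $H_\rho(\eta)$ stays bounded even if $\sigma\to0$. At the junction of the two pieces, $D<0$ is equivalent to $\eta_\dagger<\rho_\dagger H_{\rho_\dagger}(\eta_\dagger)$. By Lemma A.1, this means $\varepsilon<\varepsilon_{\rm mode}$.

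If $\varepsilon<\varepsilon_{\rm mode}$, then $D$ has exactly one zero, and it lies on the path. By (13), the corresponding $(\rho,\eta)$ is the unique minimizer of $F$ on or above the curve, and its value is below $F(0,0)=1/2$. By (11), only one unit vector has these statistics. This proves part 1.

If $\varepsilon\ge\varepsilon_{\rm mode}$, then $D>0$ on the whole path, and (13) gives part 2. At $\varepsilon=\varepsilon_{\rm mode}$, we have $D<0$ before the junction, which proves Remark 2. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 1

Let $sw$ minimize $\mathcal L$. By (8) with $\mu=0$ and by (10), $w=w_{\theta_g}$ with $\theta_g=\varepsilon/A_s$. By (9), $M_s=\eta$. Then (7) gives $A_s>H_\rho(\eta)$, which is the stated inequality $D>0$.

If $\varepsilon<\varepsilon_{\rm mode}$, it follows that $\theta_g<\theta_{\rm opt}$, and regularity gives $w_{\theta_g}\ne w_{\rm opt}$. If the dual norm is smooth, then $\rho_\theta$ is strictly decreasing. So for any $\varepsilon<\varepsilon_{\rm mean}$, equation (13) shows that a small increase of $\theta$ strictly lowers the error. This proves the theorem.

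For the corollary, note that the path does not depend on the radius. Training at $\varepsilon'\le\varepsilon$ gives a point with
$$\theta H_\rho(\varepsilon\|w\|_\star)\le\theta H_\rho(\varepsilon'\|w\|_\star)<\varepsilon'\le\varepsilon ,$$
so $\theta<\theta_{\rm opt}$. By Lemma A.2 and compactness, the trained direction is continuous in $\varepsilon'\in(0,\varepsilon_{\rm mean})$. As $\varepsilon'\uparrow\varepsilon_{\rm mean}$, the bound $\kappa\rho>\varepsilon'\|w\|_\star$ puts its limit points in $\mathcal K$, so it converges to $w_\dagger$. It therefore passes through $w_{\rm opt}$. ∎

### A.6 Proof of Proposition 1

Here $|\beta|=1$ and $w_\theta\propto\beta-\theta v$. As $\theta\to0$, the limit points of $v$ are subgradients at $\beta$, so they are not parallel to $\beta$. Hence $\sigma_\theta\asymp|w_\theta-\beta|\asymp\theta$. Applying (11) with $w'=\beta$ for the lower bound,
$$c\,\theta\le(1-\rho_\theta)/\theta\le\|\beta\|_\star-\|w_\theta\|_\star\le C\theta .$$
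By (2) and (5), $0\le F(\rho,\eta)-F(1,\eta)\le\pi^{-1}\arccos(\rho)\,e^{-\eta^2/2\sigma^2}$. So for small $\theta$ and $\varepsilon$,
$$c\,\varepsilon\theta-C\theta e^{-c\varepsilon^2/\theta^2}\le E_{\rm rob}(\beta)-E_{\rm rob}(w_\theta)\le C\varepsilon\theta .$$
Taking $\theta$ to be a small multiple of $\varepsilon/\sqrt{\log(1/\varepsilon)}$ proves the second claim.

For the first claim, it suffices to show that $A:=\varepsilon/\theta_g\ge c/\varepsilon$. By (6), $\theta_g\le\varepsilon/\kappa$. So at the minimizer, $\sigma\le C\varepsilon$ and $\rho\ge1/2$.

By (5), $A\ge\kappa f_s(0)/(2\mathbb Ef_s)$. Since $\psi_\rho\le\kappa$, the reweighted density of $U$ is at most $2A$ on $(0,\infty)$. For $u<0$ we have $H_\rho(u)\ge\max(\kappa/\sigma,\rho|u|/\sigma^2)$. Thus
$$\mathbb P_s(U<0)\le A\sigma/\kappa,\qquad \mathbb E_sU_-\le2A\sigma^2 .$$
Suppose that $A\le c_1/\varepsilon$ for a small constant $c_1$. Then $\mathbb P_s(U>0)\ge1/2$, and the density bound gives $\mathbb E_sU_+\ge1/(16A)$. Therefore
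$$\eta=M_s\ge\varepsilon\Big(\frac1{16c_1}-Cc_1\Big).$$
For small $c_1$, this contradicts $\eta\le\varepsilon\|\beta\|_\star$. No constant depends on $g$. ∎

## B Analysis of Regularized Solutions

### B.1 Proof of Theorem 4.1

At any point of the path, with $v$ as in (10), substituting for $\beta$ gives
$$A_s\beta-B_sw-\varepsilon v=\Big(\frac{A_s}a-1\Big)\eta\,\frac{v}{\|w\|_\star}+\Big(M_s-\frac{A_s\eta}a\Big)w. \tag{14}$$
The coefficients of $v/\|w\|_\star$ and $w$ sum to $M_s-\eta$.

Take $w=w_{\rm opt}$, so that $a=H_\rho(\eta)$. The two coefficients cannot both vanish. Otherwise $A_s=a$ and $M_s=\eta$, contrary to (7).

Since $b=\rho H_\rho(\eta)-\eta>0$, Lemma A.1 gives $\eta<\kappa\rho$. Hence
$$1-\omega_c=\frac{\kappa b}{a(\kappa\rho-\eta)}>0. \tag{15}$$

We have $M_0>\eta$ and $\frac{d}{ds}\mathcal L(sw)=-\mathbb E[f_s]\,(M_s-\eta)$. By coercivity there is a first $s_1>0$ with $M_{s_1}=\eta$, and (7) gives $A_{s_1}>a$. The function
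$$\omega(s)=\frac{(A_s/a-1)\,\eta}{M_s-\eta}$$
is therefore continuous on $[0,s_1)$, starts at $\omega_c$, and tends to $+\infty$.

So each $\omega>\omega_c$ equals $\omega(s)$ for some $s\in(0,s_1)$. At that scale, (14) is a positive multiple of $\omega v/\|w\|_\star+(1-\omega)w$. Then (8) holds for any $R$ that has a subgradient at $w$ in this direction. This proves part 1. With $\omega=1$, it proves that the dual norm is exact, without any smoothness.

Conversely, let both norms be smooth, and let $sw$ be an $R$-solution. Then (14) equals $\mu\nabla R(w)$. It is non-zero, because $v$ and $w$ are linearly independent. By (9), $M_s>\eta$ and $R$ has dual weight $\omega(s)$. If $\omega_c\ge0$, then $a\le\kappa$, and (6) gives $\omega(s)>\omega_c$. ∎

### B.2 Proof of Theorem 4.2

Statement 2 implies statement 1 by Theorem 4.1.

For the converse, fix a unit $w$ that is not parallel to $v=\nabla\|w\|_\star$. For $\gamma>0$, let $\beta=\theta(v+\gamma w)$, where $\theta>0$ gives $\beta$ the prescribed length. By (10), $w=w_\theta$. Assumption 2.1 holds, since otherwise the whole path would be parallel to $\beta$.

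Choose the unique $\varepsilon>0$ with $\varepsilon=\theta H_\rho(\varepsilon\|w\|_\star)$. Then (3) has a solution. By Theorem 3.1, $\varepsilon<\varepsilon_{\rm mode}$ and $w=w_{\rm opt}$. Here $b=\varepsilon\gamma$.

Let $\gamma\to0$. Then $\rho$ converges in $(0,1)$, while $\theta$ and $\varepsilon$ have positive limits and $b\to0$. So $\eta$ converges to the mode of the limiting margin, and $\kappa\rho-\eta$ has a positive limit. By (15), $\omega_c\to1$. Part 2 of Theorem 4.1 now shows that $R$ has dual weight at least $1$ at $w$. ∎

### B.3 Proof of Theorem 4.3

*Part 1.* If $\theta_{\rm opt}<\varepsilon/\kappa$, then $\omega_c<0$, and Section B.1 applies with $\omega=0$.

By (6), (8) and (10), every $\ell_2$-solution lies on the path, with $\theta=\varepsilon/A_s<\varepsilon/\kappa$. So if $\theta_{\rm opt}>\varepsilon/\kappa$, then $\mathcal E(\ell_2)\ge E_{\rm rob}(w_{\varepsilon/\kappa})>E_{\rm opt}$.

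By Section A.4, the first case holds when $H_{\rho_\theta}(\eta_\theta)>\kappa$ at $\theta=\varepsilon/\kappa$, and the second when the reverse strict inequality holds. Let $\varepsilon\to0$. If $|\beta|<1$, this quantity tends to $\kappa/\sqrt{1-|\beta|^2}>\kappa$. If $|\beta|=1$, it diverges, because $\sigma\asymp\eta\asymp\varepsilon$. At $\varepsilon=\varepsilon_{\rm mode}$ it is below $\kappa$, since $D>0$ on the whole path. By continuity, it remains so for slightly smaller $\varepsilon$.

*Part 2.* Suppose that $\ell_r$-solutions $s_kw_k$ have errors tending to $E_{\rm opt}$. Then $w_k\to w_{\rm opt}$. By coercivity we may assume that $s_k\to s\ge0$. The multipliers converge by (9), so (8) holds in the limit.

On the support of $w_{\rm opt}$, the subgradients of both norms are uniquely determined. Comparing with (14), we get
$$c_1x^{p^\star-1}+c_2x=c_3x^{r-1}$$
at three distinct values $x>0$. Here $c_1$ and $c_2$ are the coefficients in (14), up to positive factors. By Rolle's theorem, a non-trivial combination of three distinct powers has at most two positive zeros. So $c_1=c_2=0$, which Section B.1 excludes. ∎

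### B.4 Proof of Theorem 4.4

*Strong regularization.* Suppose that $R^2$ is strictly convex and that both norms are smooth, as in all cases considered here. As $\lambda\to\infty$, the convex functions $\lambda[\mathcal L(x/\lambda)-g(0)]+R(x)^2$ converge pointwise to
$$|g'(0)|\big(\varepsilon\|x\|_\star-\kappa\langle\beta,x\rangle\big)+R(x)^2 .$$
The limit has a unique minimizer, which is non-zero because $\varepsilon<\varepsilon_{\rm mean}$. The minimizers converge to it, and its direction is characterized by
$$\kappa\beta=\varepsilon\nabla\|x\|_\star+\mu\nabla R(x),\qquad \mu>0. \tag{16}$$
Hence $\mathcal E(R)\le E_{\rm rob}(x)$ whenever (16) holds.

*Moving past $w_\dagger$.* The quantity $\eta-a_\dagger\rho$ is minimal at $w_\dagger$. So along any $C^1$ curve of unit vectors through $w_\dagger$, at that point,
$$dE_{\rm rob}=\psi_{\rho_\dagger}(\eta_\dagger)\,\big(a_\dagger-H_{\rho_\dagger}(\eta_\dagger)\big)\,d\rho .$$
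The factor in front of $d\rho$ is positive, because $\varepsilon>\varepsilon_{\rm mode}$. It suffices to find solutions of (16) along which $\rho$ decreases to first order.

*$\ell_p$ attacks, orders beyond $q=p^\star$.* By (8), the entries of a solution have the same signs as those of $\beta$, and vanish where $\beta$ does. We may therefore assume that all $\beta_j>0$. For $t\in(0,1)$ and $r>1$, define $x_j>0$ by
$$(1-t)x_j^{q-1}+t\,x_j^{r-1}=\beta_j .$$
Then (16) holds provided that $\kappa(1-t)\|x\|_q^{q-1}=\varepsilon$.

At $r=q$ we have $x_j=\beta_j^{p-1}$ for every $t$, so $x\propto w_\dagger$. The condition becomes $(1-t)\varepsilon_{\rm mean}=\varepsilon$, with a root $t_0\in(0,1)$. The implicit function theorem gives a smooth root $t(r)$ for $r$ near $q$. At $r=q$,
$$\frac{d\log x_j}{dr}=-t_0(p-1)^2\log\beta_j,\qquad \frac{d\log\rho}{dr}=t_0(p-1)^2\big[\Lambda'(2p-2)-\Lambda'(p)\big],$$
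where $\Lambda(m)=\log\sum_j\beta_j^m$. By Assumption 2.1, $\Lambda$ is strictly convex, so the last derivative has the sign of $p-2$. Moving $r$ away from $2$ therefore decreases $\rho$.

*$\ell_p$ attacks, orders $r'$ between $2$ and $q$.* By (8), a solution satisfies
$$\beta_j=c_0w_j+c_1w_j^{q-1}+c_2w_j^{r'-1},\qquad c_0,c_1,c_2\ge0 .$$
Hence $X_j=w_j/\beta_j$ and $Y_j=\beta_j^{p-1}/w_j$ are both non-decreasing in $w_j$ if $p>2$, and both non-increasing if $p<2$.

Interpolate by $x_j(t)=w_jY_j^t$, which runs from $w$ to a multiple of $w_\dagger$ as $t$ goes from $0$ to $1$. Then
$$\frac{d\log\rho}{dt}=\frac{\sum_j\beta_jx_j\log Y_j}{\sum_j\beta_jx_j}-\frac{\sum_jx_j^2\log Y_j}{\sum_jx_j^2}\le0 .$$
The inequality is Chebyshev's, since $x_j/\beta_j=X_jY_j^t$ is ordered like $Y_j$. Thus $\rho\ge\rho_\dagger$ at $w$, and Theorem 3.1 gives $\mathcal E(\ell_{r'})\ge E_{\rm rob}(w_\dagger)$. Equality holds at $r'=q$, by (16).

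*Mahalanobis attacks.* After whitening, $\|w\|_\star^2=w^\top Qw$ and $R_\nu(w)^2=w^\top(Q-\nu I)w$ for some $Q\succ0$. For $\nu\le0$, equation (8) puts every solution on the path, so $\mathcal E(R_\nu)\ge E_{\rm rob}(w_\dagger)$.

For $0<\nu<\lambda_{\min}(Q)$, equation (16) gives $x\propto(Q-tI)^{-1}\beta$ for some $t\in(0,\nu)$. This curve starts at $w_\dagger$. With $m_k=\beta^\top Q^{-k}\beta$,
$$\frac{d\log\rho}{dt}\Big|_{t=0}=\frac{m_2}{m_1}-\frac{m_3}{m_2}<0$$
by Cauchy–Schwarz, since $\beta$ is not an eigenvector of $Q$. ∎

## C Proof of Theorem 5.1

### C.1 The limiting problem

Sort the coordinates so that those of the teacher increase. Identify $w\in\mathbb R^d$ with the step function on $(0,1)$ that takes the values $\sqrt d\,w_j$ on consecutive intervals of length $1/d$. Then $|w|$ is the $L^2$ norm, and $\|w\|_\star=\|w\|_1/\sqrt d$ is the $L^1$ norm. Moreover, $\beta$ converges in $L^2$, in probability, to $\beta_\infty=\Phi^{-1}/\sqrt{1+\tau^2}$.

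Relations (10)–(14) and the computation of $\dot D$ hold unchanged for the soft-thresholding path of $\beta_\infty$, now with $a\in(0,\infty)$. As $a\to0$, we have $\rho\to0$ and $\eta\le a\rho\to0$, so $D\to-\infty$. As before, $D>0$ for large $a$.

Thus (3) has a unique root. Denote the corresponding quantities by $w_\infty,a_\infty,\rho_\infty,\eta_\infty$. The point $(\rho_\infty,\eta_\infty)$ is the unique minimizer of $F$ over the closure of the attainable statistics. Uniform continuity of $F$ gives $E_{\rm opt}\ge E_\infty-o(1)$. Soft thresholding $\beta$ at $\theta_\infty$ gives the matching upper bound.

To compare $\theta_\infty$ with $\varepsilon/\kappa$, evaluate $H_\rho(\eta)$ at $\theta=\varepsilon/\kappa$. For small $\varepsilon$ it exceeds $\kappa$ as in Section B.3, because $v\to\operatorname{sign}\beta_\infty$ in $L^2$. As $\varepsilon\to\infty$, we have $\rho\to0$ and, by the Gaussian tail,
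$$\frac{\eta}{\kappa\rho}=\frac{\theta\,\mathbb E|S_\theta|}{\theta\,\mathbb E|S_\theta|+\mathbb ES_\theta^2}\to1 .$$
Since $h(t)=\kappa(1-\kappa t+O(t^2))$, it follows that
$$H_\rho(\eta)/\kappa=1+\big(\tfrac12-\tfrac2\pi+o(1)\big)\rho^2<1 .$$

### C.2 Uniform convergence of gradients

Let $P_n$ and $P$ be the empirical and population laws of $z$. Define
$$\zeta=\sup_{w,f}\Big\{\big|(P_n-P)f(\langle w,z\rangle)\big|+\big|(P_n-P)[f(\langle w,z\rangle)\,z]\big|\Big\},$$
over unit $w$ and non-increasing $f:\mathbb R\to[0,1]$. For $\alpha\ge1$, we claim that $\zeta\le C\alpha^{-1/4}$ with probability tending to one.

We use two standard facts (Vershynin, 2018, Chapters 8 and 4). A class of sets of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/n}$. The Gaussian sample covariance has operator norm at most $C$ with probability tending to one.

By the first fact and bounded differences, $P_n-P$ is at most $C\alpha^{-1/2}$ in absolute value on all intersections of two half-spaces, with probability tending to one. Each $f$ is a mixture of indicators of half-lines. For a unit vector $e$, clip $\langle e,z\rangle$ to $[-T,T]$ and integrate over its level sets. The clipped part contributes at most $CT\alpha^{-1/2}$. The remainder contributes at most $(P_n+P)\langle e,z\rangle^2/T\le C/T$. Choosing $T=\alpha^{1/4}$ proves the claim.

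For the logistic loss, $-g'$ takes values in $[0,1]$, and subgradients of $\|\cdot\|_\star$ have Euclidean norm at most $1$. So every subgradient of (1) is within $(1+\varepsilon)\zeta$ of a subgradient of the population objective at the same point.

### C.3 The upper bounds

The scalar argument of Section B.1, applied to $(a_\infty,\rho_\infty,\eta_\infty)$, gives $s>0$ with $\omega(s)=1$ and $M_s>\eta_\infty$. If $\theta_\infty<\varepsilon/\kappa$, it also gives such an $s$ with $\omega(s)=0$. Take $R=\|\cdot\|_\star$ or $R=|\cdot|$ accordingly, and set
$$\lambda=\mathbb E[f_s]\,(M_s-\eta_\infty)/R(w_\infty)>0 .$$
In dimension $d$, let $\bar w=s\,w_{\theta_\infty}$. Its statistics converge to $(\rho_\infty,\eta_\infty)$. By (14), $\mathcal L+\lambda R$ has a subgradient of norm $o(1)$ at $\bar w$.

Next, $\mathcal L$ is $c$-strongly convex on the unit ball around $\bar w$, with $c>0$ independent of $d$. To see this, let $\ell(w,t)=\mathbb E\,g(\langle w,z\rangle-t)$. Its Hessian in direction $(e,e_0)$ is
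$$\mathbb E\big[g''(\langle w,z\rangle-t)\,(\langle e,z\rangle-e_0)^2\big].$$
Margins of unit vectors have density at most $\kappa$ and second moment $1$. So each of the events $|\langle e,z\rangle-e_0|\ge|e|/8$ and $|\langle w,z\rangle|\le2|w|$ has probability at least $3/4$. The Hessian is therefore at least $c|e|^2$ for bounded $(w,t)$. Since $\ell$ increases in $t$, substituting the convex function $t=\varepsilon\|w\|_\star$ preserves strong convexity in $w$.

A minimizer $\hat w$ of (1) with penalty $\lambda R$ has a population subgradient of norm at most $(1+\varepsilon)\zeta$. Hence
$$c\min(1,|\hat w-\bar w|)\le(1+\varepsilon)\zeta+o(1).$$
For large $\alpha$, it follows that $\hat w\ne0$, so $\hat w$ is also a minimizer for a penalty $\lambda'\|w\|_r^r$. Since $F$ is Lipschitz near $(\rho_\infty,\eta_\infty)$, part 1 follows.

### C.4 The lower bound

It suffices to find $\Delta>0$ such that part 2 holds whenever $\zeta\le\Delta$ and $|\beta-\beta_\infty|\le\Delta$. Suppose that there is none. Then there is a sequence of instances with $\zeta_k\to0$ and $\beta_k\to\beta_\infty$, orders $r_k$ in the stated range, and non-zero minimizers $s_kw_k$ with $\limsup E_{\rm rob}(w_k)\le E_\infty$.

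By Section C.1, $(\rho_k,\eta_k)\to(\rho_\infty,\eta_\infty)$. Then (11) gives $w_k\to w_\infty$ in $L^2$.

The weights $f_k(u)=-g'(s_k(u-\eta_k))$ are non-increasing, lie in $[0,1]$, and are at least $1/2$ for $u\le\eta_k$. By Helly's selection theorem, we may assume that they converge pointwise to some $f$ with $\mathbb Ef(U)>0$. The reweighted averages $A_k$ and $M_k$ then converge to the averages $A$ and $M$ under $f$. As in (6) and (7),
$$A\ge\kappa,\qquad A>H_{\rho_\infty}(M). \tag{17}$$

By Section C.2, there are $\mu_k\ge0$ and $v_k\in\partial\|w_k\|_\star$ such that
$$A_k\beta_k-B_kw_k-\varepsilon v_k-\mu_k\operatorname{sign}(w_k)\,|w_k(\cdot)|^{r_k-1}\to0\quad\text{in }L^2,$$
where the power is taken pointwise. Pass to a subsequence along which all these $L^2$ limits hold almost everywhere, and $r_k\to r\in(1,\infty]$. On $\{w_\infty>0\}$ we eventually have $v_k=1$, so (14) gives
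$$\mu_kw_k^{r_k-1}\to c_1+c_2w_\infty,\qquad c_1=\Big(\frac A{a_\infty}-1\Big)\varepsilon,\quad c_2=M-\frac{A\eta_\infty}{a_\infty} .$$

If $c_1=c_2=0$, then $A=a_\infty=H_{\rho_\infty}(\eta_\infty)$ and $M=\eta_\infty$. This contradicts (17).

Otherwise the limit is positive almost everywhere on $\{w_\infty>0\}$. On that set, the law of $w_\infty$ has a positive density on $(0,\infty)$. Taking ratios at two points, we obtain
$$(x/x')^{r-1}=\frac{c_1+c_2x}{c_1+c_2x'}\qquad\text{for almost all }x>x'>0 .$$
Since $r>1$, this forces $r=2$ and $c_1=0$.

This is impossible if the $r_k$ stay at distance $\gamma$ from $2$. It is also impossible if $\theta_\infty>\varepsilon/\kappa$, because $c_1=0$ and (17) give $a_\infty=A\ge\kappa$. Both cases of part 2 follow. ∎
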